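# How Far Ahead Must a Full Grid See? Width versus Lookahead in Rearrangement-Free Storage and Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage grid with $r$ rows and $c\ge3$ columns, open along its front row, can be filled to capacity and then emptied in a prescribed order without relocating any load. Geft, Bekris and Yu proved this, showed that seeing $3r-1$ arrivals ahead is enough, and asked whether a smaller lookahead will do. We study this question for deterministic algorithms that know the departure order and must succeed on every arrival order. Width can replace lookahead, but only at an exponential price. For $r\ge2$, lookahead 1 fails at every width. For each fixed lookahead $\ell\ge2$, the least sufficient width is $(\ell/(\ell-1))^r$, up to factors polynomial in $r$. The least sufficient lookahead is $\Theta(1+r/\log(2+c/r))$ when $c=O(r)$ or $c\ge r\log^5r$, and we determine it within a factor $O(\log\log r)$ in between. It equals $(1+o(1))\,r/\ln(c/r)$ when $\ln(c/r)$ grows faster than $\log\log r$ and slower than $r$. In particular, a square grid requires a lookahead linear in its side.

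## I. Introduction

Cross-docks, automated garages and container yards receive loads in one order and release them in another. When floor space is scarce, loads are parked behind one another, and a poorly placed load must later be moved out of the way. Such relocations can be avoided by planning, but planning needs information. A facility may know its outbound schedule well in advance while seeing only a short stretch of the inbound queue.

Geft, Bekris and Yu [1] model this setting by an $r\times c$ grid whose loads enter and leave through the front row, along paths of empty cells. All loads arrive before any departs, and the departure order is known. An algorithm has *lookahead* $\ell$ if it sees the current load and the next $\ell-1$ arrivals. They obtain three online guarantees:

- For $c\ge3$, lookahead $3r-1$ permits full capacity with no relocations.
- Lookahead 1 avoids relocations if $r-1$ cells stay empty.
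- For $c\ge r$, lookahead 1 permits full capacity with at most $r-1$ relocations.

They close by asking whether the lookahead can be lowered. The last two guarantees make a constant look plausible for square grids, since in the third only one corner cell per row causes trouble.

This paper shows that removing those last relocations takes a large amount of information, and determines how the amount depends on the shape of the grid. For $r\ge2$ and $c\ge3$, let $\ell^*(r,c)$ be the least lookahead with which a deterministic algorithm achieves full capacity and no relocations on every arrival order. For $\ell\ge2$ write $\beta=\ell/(\ell-1)$.

**Contributions.** The central finding is that each additional row multiplies the required width by essentially $\beta$.

- **Lower bounds.** Lookahead 1 never suffices (Proposition 1). If lookahead $\ell\ge2$ suffices and $r\ge2\ell+2$, then $c>\ell^2\beta^r/(64r)$. Moreover, $\ell^*>r/9$ when $c\le r$, and $\ell^*\ge r-2c$ when $r\ge4c$ (Theorem 1).
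- **An algorithm with the same exponential rate.** Every lookahead $\ell\ge2$ suffices once $c\ge75\,r(\lceil\log_2r\rceil+1)^4\beta^r$ (Theorem 2). Thus one load of advance notice is enough in a sufficiently wide grid.
- **The trade-off.** If $c=O(r)$ or $c\ge r\log^5r$, then
$$\ell^*(r,c)=\Theta\!\left(1+\frac{r}{\log(2+c/r)}\right).$$
At the remaining widths the bounds differ by a factor $O(\log\log r)$. Over a broad range the leading constant also matches. For example, $\ell^*\sim r/(\varepsilon\ln r)$ for $c=\lceil r^{1+\varepsilon}\rceil$ and fixed $\varepsilon>0$ (Theorem 3).

## II. Related work

Gue [4] studies how the density of a layout limits access to its loads, and Gue and Kim [5] introduce puzzle-based storage. The model used here is from [1], as are the local test for retrievability and the idea of assigning intervals of departure ranks to adjacent lanes. Geft et al. [2] extend the model to perturbed departure orders, and Zhang et al. [3] execute its arrangements with multiple robots. Both compute the arrangement from a known arrival order. We know of no earlier lower bound on lookahead in this model, nor of an $o(r)$ upper bound for relocation-free storage at full capacity.

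Online placement without blocking has mostly been studied for stacks and tracks. Demange, Di Stefano and Leroy-Beaulieu [6] treat track assignment as online graph coloring. Olsen [7] bounds the extra space that online stacking needs when there are few loading and unloading points. Loads in those models cannot move sideways, so their lower bounds do not carry over to grids.

Our problem also resembles online sorting, introduced by Aamand et al. [8], where numbers are irrevocably placed in an array. Gerlach, Hennies and Kleist [9] analyze a variant in which the array must be increasing and a larger array helps only logarithmically. Trees of buckets that handle overflow are a familiar tool in this area (see, e.g., Fan and Kang [10]), and the absorber of Section V-A is a variant of that idea. An array position is always reachable, whereas reachability drives both of our bounds.

## III. Problem Definition, Notation, Terminology

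The rows are numbered $1,\dots,r$, starting at the open *front* row. "Above" means farther from the front. Two cells are adjacent if they share a side. Throughout, $r\ge2$, $c\ge3$, and $\log$ has base 2.

There are $n=rc$ loads, identified with their labels in $[n]=\{1,\dots,n\}$. They arrive in an order $A=(a_1,\dots,a_n)$ and then depart in the order $1,\dots,n$. Storing or retrieving a load requires a path of otherwise empty cells between its cell and the front row.

An algorithm with lookahead $\ell$ chooses the cell of $a_t$ as a function of $a_1,\dots,a_{\min(n,t+\ell-1)}$. The visible loads from $a_t$ onward form the *window*. The algorithm is *valid* if, for every $A$, all loads can be stored in the chosen cells and retrieved without relocations. So $\ell^*(r,c)$ is the least lookahead of a valid algorithm, and [1, Theorem 3] states that
$$\ell^*(r,c)\le3r-1. \tag{1}$$

**Observation 1** ([1, Observation 3]). *A full grid can be emptied in the order $1,\dots,n$ without relocations if and only if every load outside the front row has a smaller neighbor.*

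**Observation 2.** *Every run of a valid algorithm has the following properties.*

*(a) If load $x$ is stored in row $y$, then each row below $y$ receives a load smaller than $x$.*

*(b) The last $k$ arrivals are stored in rows $1,\dots,k$.*

*(c) Let $1\le h<r$, and let $q$ be the last cell above row $h$ to be filled. Then $q$ lies in row $h+1$, and the cell below $q$ is filled after $q$.*

*Proof.* For (a), follow smaller neighbors from $x$ to the front row. For (b), the storage path of such a load has at most $k$ cells. For (c), the storage path to $q$ enters row $h+1$ at an empty cell, which can only be $q$. ∎

## IV. Lower bounds on lookahead

The last cell to be filled outside the front row already defeats lookahead 1.

**Proposition 1.** $\ell^*(r,c)\ge2$.

*Proof.* Against an algorithm with lookahead 1, send $n,n-1,\dots$ until exactly one cell $q$ outside the front row is empty. Then send the remaining loads in increasing order. The load stored in $q$ is smaller than every other load outside the front row. By Observation 2(c), the load below it arrives later, so that load is larger too. This contradicts Observation 1. ∎

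A longer window would reveal the switch from decreasing to increasing order. We hide the switch behind small loads that the algorithm cannot use in the rows under attack.

Fix a valid algorithm with lookahead $\ell\ge2$. Call an ordering $\sigma$ of $[s]$ *$h$-confined* if, on every arrival sequence containing $\sigma$ as a subsequence, the algorithm stores all of $[s]$ in rows $1,\dots,h$. No ordering of $[n]$ is $(r-1)$-confined.

The first lemma provides a confined ordering. The second enlarges it by a factor $\beta$ at the cost of one row.

**Lemma 1.** *If $a\ge1$ is an integer and $s\le\min\{n,a(\ell+1)\}$, then $[s]$ has an $(a+\ell)$-confined ordering.*

*Proof.* Split $[s]$ into consecutive intervals $J_0<J_1<\dots<J_\ell$ whose sizes are nonincreasing and differ by at most one. Each has size at most $a$. Form $\sigma$ in rounds. A round lists the largest unlisted label of each of $J_0,\dots,J_\ell$, in this order, and only the last round may stop early.

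Say that a load of $J_i$ *offends* if it is stored above row $a+i$. It suffices to show that no load offends on a sequence $A$ containing $\sigma$.

Suppose one does. We build another sequence while the algorithm runs, appending a load only when it is needed to fill the window. Let $j$ be the least index of an interval that has offended so far, initially $\infty$. Scan $A$ from left to right, skipping entries of the current $J_j$ and appending all others. When the scan ends, append the skipped loads in decreasing order. The new sequence agrees with $A$ until the first offense, so an offense occurs.

From now on let $j$ denote the final value of the index, and let $x$ be the first offending load of $J_j$. We claim that all smaller loads of $J_j$ are skipped. If there are any, let $x'$ be the first of them in $A$. Between $x$ and $x'$, the sequence $A$ has one entry from each of
$$J_{j+1},\dots,J_\ell,\ J_0,\dots,J_{j-1},$$
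in this order. Until $x$ is stored, the index being skipped exceeds $j$, and it never increases. So at most one of these $\ell$ entries is skipped by then. Hence the window of $x$ is filled before the scan reaches $x'$. Once $x$ is stored, all further entries of $J_j$ are skipped, which proves the claim.

These smaller loads number at most $a-1$ and arrive last. By Observation 2(b), they lie below row $a$. The loads of $J_0,\dots,J_{j-1}$ never offend, so they lie below row $a+j$. Thus row $a+j$ has no load smaller than $x$, although $x$ lies above it. This contradicts Observation 2(a). ∎

**Lemma 2.** *If $[s]$ has an $h$-confined ordering, $h\ge1$, and $s\le s'\le\min\{n,\beta s\}$, then $[s']$ has an $(h+1)$-confined ordering.*

*Proof.* Let $\sigma$ be the given ordering and let $k=s'-s$, which we may assume is positive. Since $k\le s/(\ell-1)$, we can cut $\sigma$ into consecutive pieces $B_1,\dots,B_k$, each of length at least $\ell-1$. Call the loads of $[s]$ *small* and those above $s'$ *large*. List the others as $z_1>\dots>z_k$, and put
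$$\sigma'=z_1B_1\,z_2B_2\cdots z_kB_k .$$
Every arrival sequence in this proof contains $\sigma$, so small loads are never stored above row $h$.

Suppose that, on a sequence $A$ containing $\sigma'$, some $z_i$ is stored above row $h+1$. Let $A_1$ agree with $A$ through the last entry of $B_i$, continue with all remaining large loads, and end with
$$B_{i+1}z_{i+1}\cdots B_kz_k .$$
The window of $z_i$ is unchanged, so $z_i$ is stored in the same cell. By Observation 2(a), row $h+1$ receives a load smaller than $z_i$, which must be one of $z_{i+1},\dots,z_k$. Consequently, the last load that the run on $A_1$ stores above row $h$ is some $z_j$ with $j>i$.

Consider this run just before the first load of $B_j$ is stored. All large loads and $z_1,\dots,z_{j-1}$ have been stored, and exactly one cell $q$ above row $h$ is empty. No decision so far has seen beyond $B_j$. The same state is therefore reached on the sequence $A_2$ that agrees with $A_1$ through $B_j$ and ends with
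$$B_{j+1}\cdots B_k\ z_k\,z_{k-1}\cdots z_j .$$

On $A_2$, the cell $q$ receives a load $z$ of the final increasing run. Every other cell above row $h$ holds a large load or one of $z_1,\dots,z_{j-1}$, all of which exceed $z$. By Observation 2(c), the cell below $q$ is filled later, so its load also exceeds $z$. This contradicts Observation 1. ∎

**Theorem 1.**

*(a) If a valid algorithm has lookahead $\ell\ge2$ and $r\ge2\ell+2$, then $c>\ell^2\beta^r/(64r)$.*

*(b) If $c\le r$, then $\ell^*(r,c)>r/9$.*

*(c) If $r\ge4c$, then $\ell^*(r,c)\ge r-2c$.*

*Proof.* (a) Let $s_0=(\ell+1)^2$ and $s_{i+1}=\lfloor\beta s_i\rfloor$. By Lemma 1 with $a=\ell+1$, followed by Lemma 2, the set $[\min\{n,s_i\}]$ has a $(2\ell+1+i)$-confined ordering. Since
$$s_{i+1}-(\ell-1)\ge\beta s_i-\ell=\beta\bigl(s_i-(\ell-1)\bigr),$$
we have $s_i\ge\ell^2\beta^i$. For $i=r-2\ell-2$ the ordering is $(r-1)$-confined, so $rc>s_i\ge\ell^2\beta^{r-2\ell-2}$. Finally, $\beta^{2\ell+2}\le64$ because $\beta^\ell\le4$ and $\beta\le2$.

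(b) Let $u=r/\ell^*$. If $u\ge3$, then Proposition 1 lets us apply (a) with $\ell=\ell^*$. Since $\beta^\ell\ge e$, this gives
$$e^u<64\,u^2\,c/r. \tag{2}$$
When $c\le r$, inequality (2) fails for every $u\ge9$.

(c) Otherwise lookahead $\ell=r-2c-1\ge2$ suffices. Take $a=2c$. Then $a(\ell+1)=2c(r-2c)\ge rc$, so Lemma 1 gives an $(r-1)$-confined ordering of $[n]$, which is impossible. ∎

## V. Short lookahead in wide grids

This section shows that the base $\beta$ in Theorem 1 is the right one. By (1), we may assume $2\le\ell\le3r$.

The algorithm builds a few *spines*, which are columns of small loads that increase from front to back. A load stored beside a smaller spine load passes the test of Observation 1. Each spine is reached from an adjacent *service column*, which must eventually be filled as well. Filling it is the only task that uses lookahead.

We cannot predict which loads these special columns will take. The rest of the grid must therefore be filled exactly by whichever loads are left over. We solve this problem first.

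### A. Absorbers

Let $d=\lceil\log r\rceil$. Fix an ordered binary tree with $r$ leaves and depth $d$ in which each internal node has two children. For $0\le i<d$, let $b_i$ be the number of internal nodes at depth $i$. Then $b_i\ge1$ and $\sum_ib_i=r-1$.

An *absorber with slack $Q$* has a bin at each node of this tree.

- The bin of leaf $y$ has some capacity $u_y\ge0$. The leaf owns an interval $I_y$ of $u_y+Q$ labels, where $I_1<\dots<I_r$ are consecutive.
- The bin of an internal node $v$ has capacity $Q$. The node owns the union $I_v$ of its children's intervals.

By induction, the bins in the subtree of any node $v$ have total capacity $|I_v|-Q$. A label *offered* to the absorber goes to the first non-full bin on the path from its leaf to the root.

**Lemma 3.** *Suppose an absorber owns $M$ labels and at most $M-Q$ distinct ones are offered, in any order. Then each finds a bin. Moreover, while the bin of $v$ is not full, more than $Q$ labels of $I_v$ have not been offered.*

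*Proof.* We claim that a node passes a label upward only when all bins of its subtree are full. It then passes at most $Q$ labels in total. The claim is clear for leaves. An internal node passes a label only after receiving $Q+1$ labels. By induction, both children have then passed a label, so their subtrees are full.

At the root, the claim proves the first assertion. For the second, if the bin of $v$ is not full, then all offered labels of $I_v$ lie in the subtree of $v$, which holds fewer than $|I_v|-Q$ labels. ∎

### B. The layout

Set
$$T=(d+1)^2,\qquad R=r(2T+d+1)\le3rT,\qquad\Lambda=12\,rRT,$$
and assume $c\ge75\,rT^2\beta^r$. Divide the grid into the following modules, placed side by side. All columns have full height.

| Module | Copies | Columns, from left to right |
|---|---|---|
| Main | one | service, spine, gate, block of $w$ columns |
| Side | one for each depth $i<d$ | service, spine, gate, block of $R$ columns, aisle, spine, service |
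| Rack | $d$ for each depth $i<d$ | service, spine, block of $b_i$ columns |

A spine and its service column form a *tower*. There are $1+2d+d^2=T$ towers. The cells of the towers and gates are *reserved*, and there are exactly $R$ of them.

The main block takes all the width not used otherwise. The other columns number $R/r+dR+dr\le RT$, and $c\ge25RT\beta^r$. Therefore
$$w\ge24RT\beta^r=2\Lambda\beta^r/r .$$

**Lower loads.** The loads $1,\dots,m$, where $m=r(w+R)$, are *lower*. They will fill the reserved cells and the bins of an absorber with slack $R$.

- The bin of leaf $y$ is row $y$ of the main block.
- The bin of the $y$-th internal node at depth $i$, counted from the left, is row $y$ of side block $i$.

These *lower bins* are filled from right to left, through the adjacent gate.

**Upper loads.** The other $U=n-m$ loads are *upper*. They have their own absorber, with slack $dr$.

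- The bin of leaf $y$ consists of the cells in row $y$ of the side blocks that are not in lower bins. Within each block it is filled from left to right, through the aisle.
- The bin of the $y$-th internal node at depth $i$ consists of the $y$-th block column of each of the $d$ racks for that depth. Each such column is filled from back to front.

Only the $dr$ aisle cells remain, so this absorber owns exactly $U$ labels. Since $T\ge4d$,
$$U\le drR+dr^2\le rRT/2. \tag{3}$$

**Classes.** Define
$$S_0=0,\qquad S_y=S_{y-1}+\left\lfloor\frac{S_{y-1}+\Lambda}{\ell-1}\right\rfloor\quad(1\le y\le r),$$
and let $K_y=\{S_{y-1}+1,\dots,S_y\}$. Spine cells in row $y$ will receive loads of $K_y$. Induction and convexity give
$$S_y\le\Lambda(\beta^y-1)\le(y/r)\Lambda\beta^r\le yw/2 .$$
In particular, $m-S_r\ge R$. A lower bin in row $y$ owns labels only from leaves $y,\dots,r$, and these labels exceed $(y-1)w$. Hence
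$$\text{every label owned by a lower bin in row }y\ge2\text{ exceeds }S_y. \tag{4}$$

### C. The storage rules

A lower load is *pending* if it has not yet arrived. The load currently being stored is not pending. Let $N(a,b)$ be the number of pending loads strictly between $a$ and $b$. The algorithm can compute $N$ because it knows which labels have arrived. It also maintains:

- $E$, the number of empty reserved cells;
- $g$, the highest row with an empty gate cell;
- $h$, the highest row with an empty service cell;
- a *cap* $\kappa$, initially $m+1$, which never increases.

A service cell may be *booked* for a load visible in the window. It counts as empty until that load arrives. A tower is *open* if its spine cell in row $h$ is filled and its service cell in row $h$ is neither filled nor booked. When some tower is open, $\theta$ denotes the largest load in the row-$h$ spine cells of open towers. A load is *eligible* if it belongs to $K_h$, is smaller than $\kappa$, and row $h$ has an empty spine cell.

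**Algorithm 1.** Offer the first $U-dr$ upper arrivals to the upper absorber. Store the last $dr$ in the aisles, from back to front. For an arriving lower load $x$, apply the first rule that fits.

1. If a cell is booked for $x$, store $x$ there.
2. If $x>S_g$ and $N(S_g,\infty)<E$, store $x$ in an empty gate cell of row $g$.
3. If $x\in K_y$ with $y<h$ and row $y$ has an empty spine cell, store $x$ there.
4. If some tower is open and $\theta<x<\kappa$, store $x$ in the row-$h$ service cell of an open tower.
5. If $x$ is eligible and $N(x,\kappa)\ge E$, store $x$ in an empty spine cell of row $h$.
6. Suppose $x$ is eligible, the window contains a later eligible load, and the first such load $x'$ has $N(x',\kappa)<2R$. Store $x$ in an empty spine cell of row $h$, book the adjacent service cell for $x'$, and set $\kappa\leftarrow\min\{x,x'\}$.
7. Otherwise, offer $x$ to the lower absorber.

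Rule 2 is dropped once the gates are full. Rules 3–6 are dropped once the service columns are full.

Rule 5 fills a spine cell when enough larger loads remain to guarantee a load for the adjacent service cell. Rule 6 uses the window when there is no such guarantee. If $x'<x$, then $x'$ needs a smaller neighbor below it, and lowering the cap ensures that it gets one.

### D. Analysis

The choice of rule never depends on the state of an absorber or on access paths. We can therefore analyze the rules first and verify capacity and access afterward. Note that a service cell is filled or booked only after its adjacent spine cell is filled.

The next lemma is the counterpart of Lemma 2. To keep Rules 5 and 6 from applying, an adversary must separate the loads of $K_h$ by $\ell-1$ other loads, and it runs out of separators.

**Lemma 4.** *If row $h$ has an empty spine cell when a lower load arrives, then after that load is handled, at least $R$ loads of $K_h$ are pending and smaller than $\kappa$.*

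*Proof.* Fix this step and this value of $h$. Call a load *cut* if, at some time up to the end of the step, it was pending and at least $\kappa$.

One use of Rule 6 cuts at most $2R$ new loads. If $x'<x$, it cuts $N(x',\kappa)+1\le2R$ of them. If $x<x'$, it cuts $N(x,\kappa)<E\le R$, because Rule 5 failed. The rule is used at most $T$ times per row, so at most $2rRT$ loads are cut. Uses in higher rows leave the cap above $S_h$, so at most $2RT$ loads of $K_h$ are cut.

Call an uncut load of $K_h$ *missed* if it has been handled by Rule 7. Row $h$ had an empty spine cell when such a load $x$ arrived. Since Rule 3 failed, $h$ already had its present value, so $x$ was eligible. Since Rule 5 failed, at that time
$$N(S_h,\kappa)\le N(x,\kappa)<R. \tag{5}$$
We count the missed loads in two cases.

*Case 1: the window of $x$ contains a later eligible load.* Let $x'$ be the first. Rule 6 failed, so $N(x',\kappa)\ge2R$. By (5), more than $R$ of the loads counted belong to $K_h$. They are eligible, so they arrive after $x'$.

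No eligible load arrives between $x$ and $x'$. Thus $h$, $\kappa$ and the spine cells of row $h$ do not change in between, and $x'$ goes to a reserved cell, by Rule 5 at the latest. Different loads $x$ give different loads $x'$, so this case occurs at most $R$ times.

*Case 2: the window of $x$ contains no later eligible load.* The windows of these loads $x$ are disjoint, because the cap never increases. At most one of them is shortened by the end of the sequence. Each load following $x$ in its window is upper, or at most $S_{h-1}$, or cut, or strictly between $S_h$ and $\kappa$.

By (5), applied at the first miss, fewer than $R$ loads in total are of the last kind. By (3), the number of occurrences of this case is therefore at most
$$1+\frac{U+S_{h-1}+2rRT+R}{\ell-1}\le1+\frac{S_{h-1}+3rRT}{\ell-1}.$$

A load of $K_h$ that is not both pending and below the cap is cut, missed, or one of at most $R$ loads in reserved cells. Also $|K_h|\ge(S_{h-1}+12rRT)/(\ell-1)-1$. Using $\ell\le3r$ and $T\ge4$, the number of loads left is at least
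$$\frac{9rRT}{\ell-1}-2RT-2R-2\ \ge\ RT-2R-2\ \ge\ R.\qquad∎$$

**Lemma 5.** *The following hold initially and after every step.*

*(G) If a gate cell is empty, then $N(S_g,\infty)\ge E$.*

*(O) If a tower is open, then $N(\theta,\kappa)\ge E$.*

*(S) If a service cell is empty, then $N(S_{h-1},\kappa)\ge E$.*

*Proof.* Initially no tower is open and $m-S_r\ge R=E$. Upper arrivals change none of these quantities. Consider a lower arrival $x$.

*Rules 1–5.* Here $E$ drops by one, and each count drops by at most one. A decrease of $g$ or $\theta$ only helps. If Rule 5 makes $x$ the new $\theta$, its test gives (O). If $h$ drops to $h-1$, the newly open towers have $\theta\le S_{h-1}$. The inequality in (S) for the old row then gives both (O) and (S) for the new row.

*Rule 6.* No tower was open before this step. Otherwise the failure of Rule 4 would give $x<\theta$, and by (O) Rule 5 would apply. No tower is open afterward either, so (O) is vacuous. Statement (G) is preserved as above, and (S) follows from Lemma 4.

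*Rule 7.* Statements (G) and (O) are preserved because Rules 2 and 4 failed. For (S) there are three possibilities.

- If a tower is open, then (O) implies (S), since $\theta>S_{h-1}$.
- If a cell is booked for a load $x'$ that has yet to arrive, then $x$ is not strictly between $S_{h-1}$ and $\kappa$, because $x'$ was chosen as the first eligible load. So the count in (S) is unchanged.
- Otherwise, a tower with an empty service cell in row $h$ also has an empty spine cell there, and Lemma 4 applies. ∎

**Theorem 2.** *For every $r\ge2$ and $\ell\ge2$, there is a valid algorithm with lookahead $\ell$ whenever*
$$c\ge75\,r\,(\lceil\log r\rceil+1)^4\left(\frac{\ell}{\ell-1}\right)^{r}.$$

*Proof.* For $\ell>3r$ use (1). Otherwise we verify Algorithm 1.

*Capacity.* If $E>0$, then some gate or service cell is empty. So by Lemma 5, at least $E$ lower loads are pending after every step. Another $R-E$ are in reserved cells. Hence at most $m-R$ are ever offered to the lower absorber, and each finds a bin by Lemma 3. The same lemma shows that the first $U-dr$ upper arrivals exactly fill the upper bins. Thus every load is assigned an empty cell.

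*Storage paths.* Gates, service columns, aisles and rack block columns are filled from back to front, so straight paths suffice for them. When a spine cell in row $y$ is filled, its service column is empty in rows $1,\dots,y$. Upper bins in side blocks are reached through the aisles, which stay empty until these bins are full. Lower bins in row 1 are reached directly.

For the other lower bins, suppose Rule 2 stores $x$ in row $y\ge2$. Just before this, at most $E$ lower loads above $S_y$ are unstored, including $x$, and at most $R-E$ are in reserved cells. So at most $R$ lower labels above $S_y$ have not been offered to the absorber. By (4) and Lemma 3, every lower bin in row $y$ is already full. Consequently, while such a bin is not full, its gate is empty in rows $1,\dots,y$ and provides a path.

*Retrieval.* By Observation 1, it suffices to find a smaller neighbor for each load in a row $y\ge2$.

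- A spine load belongs to $K_y$, and the load below it belongs to $K_{y-1}$.
- A gate load exceeds $S_y$, so it exceeds the adjacent spine load.
- A service load stored by Rule 4 exceeds the adjacent spine load.
- A service load $x'$ stored by Rule 1 satisfies $x'\ge\kappa$ from its booking onward. The load below it is selected later, by Rule 4 or 6, and is smaller than the cap in force when it is selected.
- A load in a lower bin lies directly above a lower bin that owns smaller labels.
- An upper load in a side block lies directly above a lower load or an upper load of the preceding leaf.
- An upper load in a rack has, on its left, a spine load or a load from a bin that owns smaller labels.
- An aisle load is upper and is adjacent to a spine. ∎

## VI. The trade-off between width and lookahead

The two preceding sections combine as follows.

**Theorem 3.**

*(a) For each fixed $\ell\ge2$, the least width that admits a valid algorithm with lookahead $\ell$ is $(\ell/(\ell-1))^{r\pm O(\log r)}$ as $r\to\infty$.*

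*(b) For all $r\ge2$ and $c\ge3$,*
$$\ell^*(r,c)=\Omega\!\left(1+\frac{r}{\log(2+c/r)}\right).$$
*This is tight up to a constant factor if $c=O(r)$ or $c\ge r\log^5r$, and up to a factor $O(\log\log r)$ at the remaining widths.*

*(c) Let $L=\ln(c/r)$. If $r\to\infty$, $L/\ln\ln r\to\infty$ and $L/r\to0$, then $\ell^*(r,c)=(1+o(1))\,r/L$.*

*Proof.* Part (a) is immediate from Theorems 1(a) and 2.

For the lower bounds in (b) and (c), the ratio $u=r/\ell^*$ is either below 3 or satisfies (2). Hence $u=O(\log(2+c/r))$ always, and $u\le(1+o(1))L$ when $L\to\infty$.

For the upper bounds, put
$$L'=\ln\frac{c}{75\,r(\lceil\log r\rceil+1)^4}=L-4\ln\ln r-O(1).$$
Since $\beta^r\le e^{r/(\ell-1)}$, Theorem 2 gives $\ell^*\le1+\lceil r/L'\rceil$ whenever $L'>0$. In (c) we have $L'\sim L$ and $r/L\to\infty$, which proves that part.

If $c\ge r\log^5r$ and $r$ is large, then $L'\ge L/6$, which gives the matching bound in (b). In all other cases use (1). It matches the lower bound when $r$ is bounded or $c=O(r)$. It loses a factor $O(\log\log r)$ when $c<r\log^5r$. ∎

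## VII. Discussion and conclusion

With full information, three columns suffice for relocation-free storage at any depth [1]. With a fixed lookahead $\ell\ge2$, the necessary width is exponential in the depth, with base exactly $\ell/(\ell-1)$. For grids with $c=O(r)$, the lookahead $3r-1$ of [1] is optimal up to a constant factor, and for $c=o(r)$ that factor is at most $3+o(1)$.

The widths required by Algorithm 1 are far beyond those of real facilities. Its role is to show that the lower bound has the correct rate. For design purposes, the results say that widening the entrance is a poor substitute for advance information. Opening a second, adjacent side does much more. If loads may also leave through the left side, store loads $(i-1)r+1,\dots,ir$ in column $i$ from back to front, in the manner of [1, Proposition 1]. Every load outside the first column then has a smaller neighbor, so lookahead 1 suffices at full capacity.

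Two gaps remain: the factor $O(\log\log r)$ for widths between $r$ and $r\log^5r$, and the leading constant for $c=O(r)$. The lower bounds also concern only deterministic algorithms, worst-case arrivals, exactly full capacity and exactly zero relocations. They do not say how many relocations or empty cells a short lookahead forces, or how much lookahead random arrivals require. Both questions are natural next steps.

## References

[1] T. Geft, K. Bekris, and J. Yu, "Fully packed and ready to go: High-density, rearrangement-free, grid-based storage and retrieval," arXiv:2505.22497, 2025.

[2] T. Geft, W. Zhang, J. Yu, and K. Bekris, "Robust out-of-order retrieval for grid-based storage at maximum capacity," arXiv:2601.19144, 2026.

[3] W. Zhang, T. Geft, J. Yu, and K. Bekris, "Complete, scalable, and robust prioritized planning for multi-robot ordered storage and retrieval at maximum capacity," arXiv:2608.07734, 2026.

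[4] K. R. Gue, "Very high density storage systems," *IIE Transactions*, vol. 38, no. 1, 2006.

[5] K. R. Gue and B. S. Kim, "Puzzle-based storage systems," *Naval Research Logistics*, vol. 54, no. 5, 2007.

[6] M. Demange, G. Di Stefano, and B. Leroy-Beaulieu, "On the online track assignment problem," *Discrete Applied Mathematics*, vol. 160, pp. 1072–1093, 2012.

[7] M. Olsen, "Online stacking with a few load/unload points," arXiv:2606.21376, 2026.

[8] A. Aamand, M. Abrahamsen, L. Beretta, and L. Kleist, "Online sorting and translational packing of convex polygons," in *Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2023.

[9] T. Gerlach, B. Hennies, and L. Kleist, "Online packing of orthogonal polygons," arXiv:2603.22098, 2026.

[10] C. Fan and M. Kang, "Optimal high probability bounds for random order online sorting," arXiv:2610.15438, 2026.
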